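# On the existence of an ordering that makes the least-index rule short

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fukuda and Terlaky proved that a short sequence of admissible pivots leads from any basis of a solvable linear program to an optimal basis. The least-index criss-cross method also uses only admissible pivots, but it may need exponentially many. Its path depends on an ordering of the variables, and we ask how short the path is under the best ordering.

For the feasibility problem we prove that every starting basis has an ordering under which the method stops after the fewest pivots that any pivot sequence needs. This is at most $\min\{m,n\}$, where $m$ and $n$ are the basis and nonbasis sizes. For a linear program with a feasible starting basis, some ordering makes Bland's rule *without the ratio test* reach an optimal basis, or prove unboundedness, within $\min\{m,n\}$ pivots. From an arbitrary basis, two least-index runs with two orderings suffice. No nondegeneracy is assumed. The ordering has to depend on the basis: on the $q\times q\times q$ axial assignment system, every ordering needs at least $2^{\lfloor q/9\rfloor}-1$ pivots from some basis. For a given basis of a general linear program, the case of a single ordering is left open.

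## 1 Introduction

Consider the linear programming (LP) problem

$$\max\ c^Tx\quad\text{subject to}\quad Ax\le b,\quad x\ge 0,$$

with $A\in\mathbb R^{m\times n}$. When $c=0$ we call it a feasibility problem. The least-index criss-cross method [16, 17] solves it from any basis. Like Bland's simplex rule [5], it fixes an ordering of the variables and always takes the first candidate. It looks only at signs, and all its pivots are *admissible* (see Section 1.1).

Admissible pivots allow very short paths. Fukuda, Lüthi and Namiki [11] showed that $\min\{m,n\}$ of them suffice for a fully nondegenerate LP with an optimal solution. Fukuda and Terlaky [13] removed the nondegeneracy assumption. They obtained the bound $m+n$ for a solvable LP and the bound $n$ for a solvable feasibility problem. In their constructions a known solution is consulted at every pivot.

Least-index rules can be very slow. Exponential examples were given by Avis and Chvátal [1] and by Roos [15]; see also [7, 10]. In these examples the ordering is part of the construction, and it matters. Fukuda and Namiki [12] found that Murty's exponential complementarity example takes a linear expected number of steps under a random ordering, although a random ordering does not make Bland's rule polynomial [9]. This suggests the following question.

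> (\*) Can a short admissible pivot sequence always be produced by the least-index rule itself, if the variables are suitably ordered? Can one ordering serve all starting bases?

For the feasibility problem we answer both parts. The answer to the first is yes, and the sequence is as short as any pivot sequence, admissible or not (Theorem 2.5). This strengthens the feasibility theorems of [13] and covers infeasible systems as well. The answer to the second is no (Theorem 4.2).

For the general LP, two least-index runs, each with its own ordering, reach a terminal basis within $2\min\{m,n\}\le m+n$ pivots (Theorem 3.2). We also show that, under a suitable ordering, Bland's rule makes the minimum possible number of degenerate pivots at its starting vertex (Corollary 3.3). Linear bounds on this number were known for specially designed rules, by Kukharenko and Sanità [14] and by Black, Kafer and Sanità [3].

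We know of no earlier result on the best ordering for general instances. The positive results in [8, 12] concern particular families of complementarity problems. For the shadow vertex rule, the analogous question about the best auxiliary objective has a negative answer, by Black [2] and by Black and Xue [4].

It is not enough to take a sequence from [13] and list its variables in the order of use. One list governs both the leaving and the entering choice. A variable that has entered may become negative and be chosen to leave, and a variable that has left may be chosen to return. We therefore construct sequences in which every variable that has entered stays nonnegative. Degeneracy is the main difficulty. A perturbation may produce pivots whose leaving variable is zero in the original problem, and the rule never makes such a pivot.

Section 2 treats feasibility problems and Section 3 the LP problem. Section 4 contains the lower bound, and Section 5 states what remains open.

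### 1.1 Dictionaries and least-index rules

After slacks are added there are $m+n$ nonnegative variables. A basis $B$, with nonbasis $N$, has the *dictionary*

$$x_i=d_{ig}+\sum_{j\in N}d_{ij}x_j\qquad(i\in B\cup\{f\}),$$

where $x_f$ is the objective. The basis is *feasible* if $d_{ig}\ge0$ for all $i\in B$, *dual feasible* if $d_{fj}\le0$ for all $j\in N$, and *optimal* if both hold. Row $i\in B$ is *inconsistent* if $d_{ig}<0$ and $d_{ij}\le 0$ for all $j\in N$. Column $j\in N$ is *inconsistent* if $d_{fj}>0$ and $d_{ij}\ge0$ for all $i\in B$. A basis is *terminal* if it is optimal or has an inconsistent row or column.

A pivot on $(r,s)$ exchanges $r\in B$ and $s\in N$. It is *admissible* if $d_{rg}<0<d_{rs}$ or $d_{rs}<0<d_{fs}$. An ordering $\prec$ of the variables defines two admissible rules.

**Row rule.** Stop if the basis is feasible. Otherwise let $r$ be the first basic variable with $d_{rg}<0$. Stop if row $r$ is inconsistent. Otherwise pivot on $(r,s)$, where $s$ is the first nonbasic variable with $d_{rs}>0$, and repeat.

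**Column rule.** Stop if the basis is dual feasible. Otherwise let $s$ be the first nonbasic variable with $d_{fs}>0$. Stop if column $s$ is inconsistent. Otherwise pivot on $(r,s)$, where $r$ is the first basic variable with $d_{rs}<0$, and repeat.

The column rule is Bland's rule with the ratio test omitted. It is also the row rule applied to the dual dictionary, which is the negative transpose. At each step, the least-index criss-cross method follows the rule whose first chosen variable comes earlier. On a feasibility problem it is exactly the row rule.

We write $e_i$ for a unit vector and $R-i$ for $R\setminus\{i\}$. A vector indexed by a subset is extended by zeros when necessary.

## 2 Feasibility problems

In this section the objective is zero. Let $\operatorname{dist}(B)$ be the minimum of $|B\setminus B'|$ over all terminal bases $B'$. Every pivot sequence from $B$ to a terminal basis has at least this length, and $\operatorname{dist}(B)\le\min\{m,n\}$.

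**Problem 2.1** *Given a basis $B$, find an ordering under which the row rule stops after $\operatorname{dist}(B)$ pivots.*

We fix $B$ and use $z=x_N$ as coordinates. Each $x_i$ with $i\in B$ is then an affine function

$$\ell_i(z)=d_{ig}+\sum_{j\in N}d_{ij}z_j .$$

We shall work with a set $G\subseteq N$ of columns. For $R\subseteq B$ put

$$D_R=(d_{ij}:i\in R,\ j\in G),\qquad P(R)=\{z\in\mathbb R^G: z\ge0,\ \ell_i(z)=0\text{ for } i\in R\}.$$

### 2.1 Staircases

A *staircase* of length $t$ consists of distinct rows $r_1,\dots,r_t\in B$, distinct columns $s_1,\dots,s_t\in N$, and nonnegative points $z^0=0,z^1,\dots,z^t$. With $R_l=\{r_1,\dots,r_l\}$ and $S_l=\{s_1,\dots,s_l\}$, we require for $1\le l\le t$ that

$$\operatorname{supp}z^l\subseteq S_l,\qquad \ell_i(z^l)=0\ \ (i\in R_l),\qquad \ell_{r_l}(z^{l-1})<0 .$$

The differences $\delta^l=z^l-z^{l-1}$ then satisfy

$$D_{R_{l-1}}\delta^l=0,\qquad D_{\{r_l\}}\delta^l>0. \tag{1}$$

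**Lemma 2.2** *Given a staircase, take any ordering that begins with*

$$s_1\prec\dots\prec s_t\prec r_1\prec\dots\prec r_t .$$

*Then the first $t$ pivots of the row rule from $B$ are $(r_1,s_1),\dots,(r_t,s_t)$. The basis $B_l=(B\setminus R_l)\cup S_l$ has the basic solution $z^l$.*

**Proof.** By (1), the $R_l\times S_l$ submatrix of the dictionary maps $\delta^1,\dots,\delta^l$ to independent vectors, so it is nonsingular. Hence $B_l$ is a basis, and its basic solution is $z^l$.

At $B_{l-1}$ the variable $r_l$ is negative. The only basic variables before it are $s_1,\dots,s_{l-1}$, which are nonnegative. So the rule selects $r_l$. Let $d'$ be the entry $(r_l,s_l)$ of the dictionary of $B_{l-1}$. Evaluating row $r_l$ at the point $z^l$ gives

$$0=\ell_{r_l}(z^{l-1})+d'z^l_{s_l},$$

so $d'>0$. Since $s_l$ is the first nonbasic variable, it enters. ∎

### 2.2 Building a staircase from the top

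We construct the points in decreasing order of their index, guided by a positive cost vector. In the nondegenerate case one coordinate vanishes at each step, and it identifies the column $s_l$. When several vanish together, we postpone the choice of $s_l$ and continue at constant cost until only one candidate is left. The following definition records the points of such a phase.

Let $0\le j\le t$. A *plateau* consists of

- a column set $G\subseteq N$ and a *cost vector* $\omega\in\mathbb R^G$ with $\omega>0$;
- row sets $R_j\subset\dots\subset R_t\subseteq B$ with $|R_l|=l$, where we write $R_l\setminus R_{l-1}=\{r_l\}$;
- points $z^j,\dots,z^t\in\mathbb R^G$, where we write $U_l=\operatorname{supp}z^j\cup\dots\cup\operatorname{supp}z^l$.

These must satisfy four conditions.

**(P1)** $z^l\in P(R_l)$ for $j\le l\le t$, and $\ell_{r_l}(z^{l-1})<0$ for $j<l\le t$.

**(P2)** The columns of $D_{R_l}$ indexed by $U_l$ are independent, for $j\le l\le t$.

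**(P3)** All of $z^j,\dots,z^t$ minimize $\omega^Tz$ over $P(R_j)$. We denote the minimum by $\gamma$.

**(P4)** For each $i\in R_j$ there is $w^i\in P(R_j-i)$ with $\ell_i(w^i)<0$ and $\omega^Tw^i\le\gamma$.

A set $S\subseteq G$ is *$\omega$-optimal for $R$* if, for some $\pi\in\mathbb R^R$, the vector $\omega-D_R^T\pi$ is nonnegative and vanishes on $S$.

**Lemma 2.3** *The points and row sets of a plateau are the last ones of some staircase of length $t$ with columns in $G$, such that $S_t$ is $\omega$-optimal for $R_t$.*

**Proof.** We use induction on $j+t$. If $j=0$, then (P3) forces all the points to be $0$. Consecutive points differ by (P1), so $t=0$ and the empty staircase suffices.

Let $j\ge1$ and $V=G\setminus U_t$. The differences $\delta^l=z^l-z^{l-1}$, $j<l\le t$, satisfy (1), have cost zero, and are supported on $U_l$. The average $\bar z$ of $z^j,\dots,z^t$ lies in $P(R_j)$, has cost $\gamma$, and has support $U_t$. For $i\in R_j$ put

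$$Q_i=\{u\in\mathbb R^G: D_{R_t}u=-e_i,\ u_V\ge0\}.$$

*Observations.*

1. If $D_{R_j}u=0$ and $u_V\ge0$, then $\omega^Tu\ge0$. Indeed, $\bar z+\varepsilon u\in P(R_j)$ for small $\varepsilon>0$. By Farkas' lemma there is therefore a vector $h=\omega-D_{R_t}^T\pi\ge0$ that vanishes on $U_t$.

2. If $D_{R_j}u=-e_i$ and $u_V\ge0$, then $Q_i$ contains a vector of the same cost as $u$. By (1), it is obtained by adding a combination of the $\delta^l$.

3. Given (P1)–(P3), condition (P4) holds if and only if each $Q_i$ contains a vector of nonpositive cost. In one direction, apply Observation 2 to a positive multiple of $w^i-z^j$. In the other, take $w^i=\bar z+\varepsilon u$.

4. The cost attains its minimum over $Q_i$ at a vertex. Indeed, $Q_i$ is nonempty, it contains no line by (P2), and the cost is bounded below on it by Observation 1. We denote the minimum by $\mu_i(\omega)$. Thus $\mu_i(\omega)\le0$.

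By (P2) we have $|U_t|\le t$. Suppose first that $|U_t|=t$. Then $U_t$ is $\omega$-optimal for $R_t$ by Observation 1. Each $Q_i$ contains a unique vector $u^i$ supported on $U_t$. This vector has minimum cost, by Observation 1 applied to $u-u^i$ for $u\in Q_i$. By Observation 3 we still have a plateau after replacing $G$ by $U_t$. We make this replacement in the first two cases below, where the optimality of $S_t=U_t$ is then automatic.

**Case 1: $|U_t|=t$ and $j<t$.** Omit $z^t$ and $R_t$. What remains is a plateau, which by induction extends to a staircase of length $t-1$. Append $z^t$, $r_t$ and the one unused column of $G$.

**Case 2: $|U_t|=t$ and $j=t$.** Here $z^t$ is positive on $G$. Each $u^i$ is nonzero and has nonpositive cost, so it has a negative entry. Let $w^i=z^t+\theta_iu^i$, where $\theta_i>0$ is maximal subject to $w^i\ge0$. Let $r_t$ be an index $i$ for which $\omega^Tw^i$ is largest, and put

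$$z^{t-1}=w^{r_t},\qquad R_{t-1}=R_t-r_t .$$

The single point $z^{t-1}$ forms a plateau. Condition (P1) is clear. The equations of $R_{t-1}$ define the line $z^t+\theta u^{r_t}$. The cost does not increase with $\theta$, and nonnegativity requires $\theta\le\theta_{r_t}$, which gives (P3). The direction of the line has a nonzero entry outside $\operatorname{supp}z^{t-1}$, which gives (P2). The other points $w^i$ give (P4), by the choice of $r_t$. We conclude as in Case 1.

**Case 3: $|U_t|<t$.** We first raise the costs and then add a point.

*Raising the costs.* We show that we may assume $\max_i\mu_i(\omega)=0$.

Take $h$ from Observation 1 and consider $\omega+\lambda h$ for $\lambda\ge0$. Since $h$ is nonnegative and vanishes on $U_t$, conditions (P1)–(P3) persist. Since

$$\omega+\lambda h=(1+\lambda)\omega-\lambda D_{R_t}^T\pi,$$

the optimal sets for $R_t$ do not change. The function $\max_i\mu_i(\omega+\lambda h)$ is continuous by Observation 4, and it is nonpositive at $\lambda=0$. If it vanishes for some $\lambda$, we replace $\omega$ by $\omega+\lambda h$. Condition (P4) then holds by Observation 3.

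Otherwise the function is negative for all $\lambda\ge0$. As $h^Tu\ge0$ on $Q_i$, each $Q_i$ then has a vertex $u$ with $h^Tu=0$ and $\omega^Tu<0$. Such a vertex vanishes on $\operatorname{supp}h$. We may thus delete $\operatorname{supp}h$ from $G$ and still have a plateau. Every subset of the remaining columns is optimal for the original data, as $h$ shows, so further changes of the cost do no harm.

Now repeat the argument with the indicator vector of the new set $V$ in place of $h$. This time the function cannot stay negative. If it did, each $Q_i$ would contain a vector supported on $U_t$. These $j$ vectors and the $t-j$ vectors $\delta^l$ have independent images under $D_{R_t}$, contrary to $|U_t|<t$.

*Adding a point.* Choose $r_j\in R_j$ with $\mu_{r_j}(\omega)=0$, and a vertex $u$ of $Q_{r_j}$ of cost zero. As $u$ is a vertex, the columns of $D_{R_t}$ indexed by $U_t\cup\operatorname{supp}u$ are independent.

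For $j\le l<t$, the vector $\delta^{l+1}$ is a nonzero element of the kernel of $D_{R_l}$. By (P2), the set $U_{l+1}\setminus U_l$ is therefore nonempty. Moreover, $\delta^{l+1}$ is positive on this set and zero outside $U_{l+1}$. For $l=t-1,\dots,j$ in turn, add to $u$ the multiple of $\delta^{l+1}$ that makes its smallest entry on $U_{l+1}\setminus U_l$ equal to zero. No addition disturbs the sets already treated.

The resulting vector $v$ agrees with $u$ on $V$, and

$$D_{R_j}v=-e_{r_j},\qquad \omega^Tv=0,\qquad v\ge0\ \text{ outside }\operatorname{supp}z^j .$$

Since $\omega>0$, the vector $v$ has a negative entry. Put $R_{j-1}=R_j-r_j$ and $z^{j-1}=z^j+\theta v$, where $\theta>0$ is maximal subject to $z^{j-1}\ge0$. We claim that $z^{j-1},\dots,z^t$ form a plateau. Condition (P1) is clear, and (P4) is inherited.

For (P2), denote the new unions of supports by $U'_l$. We have $U'_t=U_t\cup\operatorname{supp}u$, which settles $l=t$. Suppose that (P2) holds for $l+1$, where $l\ge j-1$. Then the kernel vectors of $D_{R_l}$ supported on $U'_{l+1}$ form a space of dimension at most one. This space is spanned by $\delta^{l+1}$, where $\delta^j=-\theta v$. So it suffices to find an index outside $U'_l$ at which $\delta^{l+1}$ is nonzero. For $l\ge j$, take an index in $U_{l+1}\setminus U_l$ at which $v$ vanishes. For $l=j-1$, take an index that determines $\theta$.

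For (P3), note that $z^{j-1}$ has cost $\gamma$. Let $z\in P(R_{j-1})$ and $\alpha=\ell_{r_j}(z)$. If $\alpha<0$, apply Observation 2 to $(z-z^j)/|\alpha|$ and use $\mu_{r_j}(\omega)=0$. If $\alpha\ge0$, apply Observation 1 to $z-z^j+\alpha v$. In both cases $\omega^Tz\ge\gamma$.

This proves the claim, and the induction hypothesis completes the proof. ∎

The choice in Case 2 is a form of the familiar fact that a second best vertex of a polytope is adjacent to the best one. The other two cases are needed only because of degeneracy.

### 2.3 A shortest sequence

It remains to supply the top point. We do this first for a solvable system, in a form that also serves Section 3.

**Lemma 2.4** *Let $G\subseteq N$, and let $\omega^0\in\mathbb R^G$ be nonnegative. If the problem*

$$\min\{(\omega^0)^Tz:\ z\in\mathbb R^G,\ z\ge0,\ \ell_i(z)\ge0\ (i\in B)\} \tag{2}$$

*is feasible, then some staircase with columns in $G$ ends at an optimal basis of (2).*

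**Proof.** Choose $\omega>0$ so close to $\omega^0$ that every basis optimal for $\omega$ is optimal for $\omega^0$. Choose it also so that it is orthogonal to no edge of any $P(R)$. Let $z^*$ be an optimal solution for $\omega$, with value $\gamma$.

Call $y\in\mathbb R^B$ a *multiplier* if, for some $h\ge0$,

$$\omega^Tz=\gamma+\sum_{i\in B} y_i\ell_i(z)+h^Tz\qquad\text{for all } z\in\mathbb R^G. \tag{3}$$

By LP duality there is a nonnegative multiplier. Take one, $y$, whose support $R$ is minimal. By (3), the point $z^*$ lies in $P(R)$ and minimizes the cost there. By the choice of $\omega$ it is a vertex of $P(R)$. Thus (P1)–(P3) hold with $j=t=|R|$.

Let $i\in R$, and let $w^i$ minimize the cost over $P(R-i)$. Then $\omega^Tw^i\le\gamma$. If equality held, duality would give a multiplier $y'$ supported on $R-i$, possibly with negative entries. The segment from $y$ to $y'$ would then contain a nonnegative multiplier with smaller support. Hence $\omega^Tw^i<\gamma$, and (3) gives $\ell_i(w^i)<0$. So (P4) holds.

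Lemma 2.3 gives a staircase that ends at $z^*$, so its last basis $B_t$ is feasible. Since $S_t$ is $\omega$-optimal for $R$, we have an identity

$$\omega^Tz=\gamma+\sum_{i\in R}\pi_i\ell_i(z)+h^Tz,$$

where $h\ge0$ vanishes on $S_t$. It expresses the cost in the nonbasic variables of $B_t$. Evaluating it at $w^i$ gives $\pi_i>0$. Thus $B_t$ is optimal for $\omega$, and hence for $\omega^0$. ∎

**Theorem 2.5** *For every feasibility problem, solvable or not, and every basis $B$, there is an ordering under which the least-index criss-cross method started at $B$ stops after exactly $\operatorname{dist}(B)\le\min\{m,n\}$ pivots.*

**Proof.** The method stops only at a terminal basis. So it suffices to make it stop after at most $\operatorname{dist}(B)$ pivots.

*The solvable case.* Let $B'$ be a nearest feasible basis. Apply Lemma 2.4 with $G=B'\setminus B$ and $\omega^0=0$. The staircase has length at most $|G|=\operatorname{dist}(B)$ and ends at a feasible basis. Lemma 2.2 gives the ordering.

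*The unsolvable case.* Put $G=N$. Let $T\subseteq B$ be a smallest set for which the system $z\ge0$, $\ell_i(z)\ge0$ $(i\in T)$ has no solution, and let $|T|=t+1$. An inconsistent row of a basis $B'$ involves at most $|B\setminus B'|+1$ variables of $B$. Hence $t\le\operatorname{dist}(B)$.

By Farkas' lemma there is $y\ge0$ with

$$\sum_{i\in T}y_i\ell_i(z)=-\beta-(\omega^0)^Tz\quad\text{for all } z,\qquad \beta>0,\quad\omega^0\ge0. \tag{4}$$

By the minimality of $T$, every such $y$ is positive on $T$.

Each $P(T-i)$, $i\in T$, is nonempty. Otherwise Farkas' lemma gives an identity of the form (4) with coefficients $y'$ of arbitrary signs and $y'_i=0$. The segment from $y$ to $y'$ then contains a nonnegative coefficient vector with a zero entry, which is impossible. By (4), we have $\ell_i<0$ on $P(T-i)$.

Choose $\omega>0$ so close to $\omega^0$ that, for each $i\in T$, every column basis of $D_{T-i}$ that is $\omega$-optimal is also $\omega^0$-optimal. Let $w^i$ be a vertex of $P(T-i)$ of minimum cost, and choose $p\in T$ with $\omega^Tw^p$ largest. The single point $z^t=w^p$ forms a plateau with $R_t=T-p$, since the other points $w^i$ give (P4).

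Take the staircase of Lemma 2.3 and the ordering of Lemma 2.2, with $p$ placed directly after $r_t$. After $t$ pivots the rule selects row $p$. Since $S_t$ is $\omega^0$-optimal for $R_t$, we have $\omega^0=D_{R_t}^T\pi+h$, where $h\ge0$ vanishes on $S_t$. Substitution in (4) gives

$$y_p\ell_p(z)=y_p\ell_p(z^t)-\sum_{i\in R_t}(\pi_i+y_i)\ell_i(z)-h^Tz .$$

Up to the factor $y_p>0$, this is row $p$ of the dictionary of $B_t$. At $z=w^i$, $i\in R_t$, the left side is zero, while $\ell_p(z^t)<0$ and $\ell_i(w^i)<0$. Hence $\pi_i+y_i>0$. So row $p$ is inconsistent, and the rule stops. ∎

**Remark 2.6** *By duality, the theorem also holds for the column rule on the dual feasibility problem. Our construction of the ordering solves linear programs, so it does not give a new algorithm.*

## 3 The LP problem

We now allow an arbitrary objective function.

**Problem 3.1** *Given a basis of an LP, reach a terminal basis by a short sequence of least-index pivots.*

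The row rule never reads the objective row, and the column rule never reads the right-hand side. Lemma 2.4 shows that the ordering can make up for the missing information.

**Theorem 3.2** *Let $B$ be a basis of an LP.*

**(a)** *If $B$ is dual feasible, then under some ordering the row rule stops within $\min\{m,n\}$ pivots, at an optimal basis or at an inconsistent row.*

**(b)** *If $B$ is feasible, then under some ordering the column rule stops within $\min\{m,n\}$ pivots, at an optimal basis or at an inconsistent column.*

**(c)** *In general, a run of the row rule under one ordering, followed if necessary by a run of the column rule under a second ordering, reaches a terminal basis within $2\min\{m,n\}$ pivots.*

**Proof.** (a) If the LP is infeasible, apply Theorem 2.5 to its constraints. Otherwise apply Lemma 2.4 with $G=N$ and $\omega^0_j=-d_{fj}\ge0$, and then Lemma 2.2. The rows and the columns of a staircase are distinct, so its length is at most $\min\{m,n\}$.

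(b) Apply (a) to the dual dictionary.

(c) By Theorem 2.5, the first run can be made to stop within $\min\{m,n\}$ pivots, at an inconsistent row or at a feasible basis. In the latter case apply (b). ∎

The intermediate bases in (b) need not be feasible, so (b) does not bound the length of simplex paths. At a single vertex, however, we obtain a statement about the simplex method itself.

Call a feasible basis an *exit* if it is optimal, or if it has a column $s$ with $d_{fs}>0$ such that $d_{is}\ge0$ for all $i\in B$ with $d_{ig}=0$. Such a column gives an improving edge or ray.

**Corollary 3.3** *Let $B$ be a feasible basis, and let $k$ be the minimum of $|B\setminus B'|$ over all exits $B'$ with the same basic solution. Under some ordering, Bland's simplex rule started at $B$ makes exactly $k$ degenerate pivots and then stops or leaves the vertex.*

**Proof.** Delete the rows $i\in B$ with $d_{ig}>0$. The bases of the remaining dictionary correspond to the bases of the vertex. The terminal bases of its dual feasibility problem correspond to the exits. Until Bland's rule stops or leaves the vertex, it coincides with the column rule on this dictionary. Now apply Remark 2.6. ∎

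## 4 One ordering for all bases

The orderings constructed so far depend on the starting basis.

**Problem 4.1** *Does every feasibility problem have an ordering under which the row rule takes polynomially many pivots from every basis?*

A counterexample is the axial assignment system. Let $I_1,I_2,I_3$ be disjoint sets of size $q$, with union $I$. There is a variable $x_\tau\ge0$ for each triple $\tau\in I_1\times I_2\times I_3$, and the equations are

$$\sum_{\tau\ni v}x_\tau=1\qquad(v\in I). \tag{5}$$

Let $\chi_\tau\in\mathbb R^I$ be the column of $\tau$, and let $W$ be the span of all columns. The system is solvable and has rank $m=3q-2$.

We shall simulate a binary counter of the kind used in [1, 15]. Its nonnegative variables are ordered as $\xi_1^+\prec\xi_1^-\prec\dots\prec\xi_p^+\prec\xi_p^-$, and its equations are

$$\xi_i^+-\xi_i^-=\xi_{i+1}^++\xi_{i+1}^-\quad(1\le i<p),\qquad \xi_p^+-\xi_p^-=1. \tag{6}$$

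The column of $\xi_i^\pm$ is $a_i^\pm=\pm e_i-e_{i-1}\in\mathbb R^p$, where $e_0=0$. The right-hand side is $e_p$.

Each sign vector $\sigma$ gives a basis $\{\xi_i^{\sigma_i}\}$, in which $\xi_i^{\sigma_i}$ has the value $\sigma_i\cdots\sigma_p$. The row of $\xi_i^{\sigma_i}$ has the entry $1$ at $\xi_i^{-\sigma_i}$ and zeros at all lower levels. So the row rule changes $\sigma_i$ at the lowest level $i$ whose value is $-1$. This negates the values at levels $1,\dots,i$. If we read $-1$ and $+1$ as the binary digits $0$ and $1$, each pivot adds one. From $\sigma=(+,\dots,+,-)$ the rule therefore makes $2^p-1$ pivots.

The simulation encodes linear relations by triples. This idea is related to the universality theorem of De Loera and Onn [6] for three-way transportation polytopes. Here the system is fixed, and only the starting basis is chosen.

**Theorem 4.2** *Let $q\ge9$. For every ordering of the $q^3$ variables of (5), there is a basis from which the least-index criss-cross method makes at least $2^{\lfloor q/9\rfloor}-1$ pivots.*

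**Proof.** Put $p=\lfloor q/9\rfloor$. Let $\Pi$ be the shortest initial segment of the ordering whose triples use $2p$ elements of one of the three sets, say $I_1$. Then $\Pi$ uses at most $2p$ elements of each set. Call the unused elements *fresh*.

*Labels.* Let $X\subset\mathbb R^p$ consist of $0$, the vectors $\pm e_i$, and the vectors $\pm e_i\pm e_{i-1}$ for $2\le i\le p$. It has $6p-3$ members. We label the elements of $I$ by members of $X$ as follows.

- The used elements of $I_1$ get the labels $a_1^+,a_1^-,\dots,a_p^+,a_p^-$, in the order of their first appearance. Let $\tau_i^\pm$ be the first triple containing the used element with label $a_i^\pm$.
- For each $u\in X$ and each $k\in\{1,2,3\}$, one fresh element $v_k(u)\in I_k$ gets the label $u$.
- One further fresh element of $I_1$ gets the label $e_p$. For each $1\le i<p$, one further fresh element of $I_2$ and one of $I_3$ get the label $e_i$.
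- All other elements get the label $0$.

At most $9p$ elements of each set are needed. Let $\varphi:\mathbb R^I\to\mathbb R^p$ be the linear map that sends each unit vector to the corresponding label. The labels sum to $e_p$, so $\varphi$ maps the right-hand side of (5) to that of (6). For $\tau\in\Pi$, the vector $\varphi(\chi_\tau)$ is the label of the element of $\tau$ in $I_1$.

*The kernel.* Let $Z$ be the set of triples that contain a fresh element and whose labels sum to zero. We claim that their columns span $W\cap\ker\varphi$. Let $\psi\in\mathbb R^I$ be orthogonal to these columns. We must show that $\psi$ is orthogonal to $W\cap\ker\varphi$.

Adding to $\psi$ three constants with sum zero, one on each $I_k$, does not change its action on $W$. The elements $v_k(0)$ form a triple of $Z$, so we may assume that $\psi$ vanishes on them. If $v\notin I_k$ has the label $u$, then $v$ and $v_k(-u)$ form a triple of $Z$ together with one of these three elements. Hence

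$$\psi(v)=-\psi(v_k(-u)).$$

Any two elements lie outside a common $I_k$. So $\psi$ is a function of the label, and this function is odd. Its values on any three labels with sum zero also sum to zero. Every nonzero member of $X$ is a signed unit vector or a sum of two such vectors, so the function is the restriction of a linear form on $\mathbb R^p$. Thus $\psi$ factors through $\varphi$, which proves the claim.

*The run.* Choose $C\subseteq Z$ whose columns form a basis of $W\cap\ker\varphi$. Each triple of $C$ contains a fresh element, so it comes after all of $\Pi$. For every sign vector $\sigma$, the set

$$B_\sigma=C\cup\{\tau_1^{\sigma_1},\dots,\tau_p^{\sigma_p}\}$$

is a basis of (5). Applying $\varphi$ to (5) eliminates the variables of $C$ and gives $\sum_\tau\varphi(\chi_\tau)x_\tau=e_p$. So in $B_\sigma$ the variables $\tau_i^{\sigma_i}$ have the same values as in the counter.

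Suppose that one of these values is negative, and let $i$ be the lowest such level. The rule selects $\tau_i^{\sigma_i}$. In its row, $\tau_i^{-\sigma_i}$ has the entry $1$. Every earlier nonbasic triple lies in $\Pi$. Its image under $\varphi$ is either a column of a lower level or $a_i^{\sigma_i}$, so its entry is $0$ or $-1$. Hence $\tau_i^{-\sigma_i}$ enters.

From $B_{(+,\dots,+,-)}$ the rule therefore follows the counter for $2^p-1$ pivots. ∎

**Remark 4.3** *System (5) has $2^{O(m\log m)}$ bases, so the exponent is of the right order up to a logarithmic factor. By Theorem 2.5, each single basis has an ordering that needs at most $m$ pivots.*

**Remark 4.4** *The dual of (5), taken with zero objective, is an LP with zero right-hand side. On it Bland's rule is the column rule. Hence, for every ordering, Bland's rule makes at least $2^{\lfloor q/9\rfloor}-1$ consecutive degenerate pivots from some basis of this LP.*

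## 5 Summary

On a feasibility problem with a given starting basis, the least-index criss-cross method under its best ordering needs no more pivots than any other pivot method. The same ordering cannot in general be used for all bases: on the axial assignment system every ordering is exponential in the rank from some basis.

For a general LP, the bound $m+n$ of Fukuda and Terlaky is met by two least-index runs, and one run suffices from a feasible or dual feasible basis. These runs keep the two types of admissible pivots apart. The criss-cross method mixes them under one ordering, and our proof does not cover this. A column that is waiting for its turn in the staircase may become dual infeasible and be selected too early. We have neither a polynomial upper bound nor a superlinear lower bound for this case.

**Open Problem 5.1** *Given an LP and a basis, is there always a single ordering under which the least-index criss-cross method stops after a number of pivots polynomial in $m$ and $n$?*

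The proof of Lemma 2.3 compares numerical costs, so it does not show whether Theorem 2.5 holds for oriented matroids.
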